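# The Price of Adding Causal Inference to a Bandit Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Managers who trust a bandit algorithm would like to add inference on the Average Treatment Effect (ATE) while keeping the algorithm's reward. The Mixture Adaptive Design (MAD) of Liang and Bojinov overrides the algorithm with probability $\delta_t$, and its regret analysis puts the cost at no more than $\sum_t\delta_t$. We study when any design can meet this guarantee for all fixed, bounded potential outcomes. With two arms and real outcomes in $[0,1]$, every design that estimates the ATE consistently loses at least $(1/2-o(1))T$ to UCB over $T$ units in the worst case. This is no better than assigning every unit by a coin flip. With binary outcomes and $K\ge53$ arms, every design with assignment probabilities at least $T^{-1/2}$ loses at least $T^{1-26/K}$ to UCB for large $T$. Thompson sampling is different. The MAD built on it can lose linearly, but another mixture design comes within $\sum_t\delta_t+O(T^{3/4}\sqrt{\log T})$ of its Gaussian and Beta-Bernoulli versions on every outcome sequence. The exponent $3/4$ is optimal for the class of algorithms that are equally stable, which includes UCB with batches of size $\sqrt T$.

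## 1 Introduction

Bandit algorithms limit the cost of an experiment by moving customers toward treatments that have performed well. They also leave little data on the other treatments, and a deterministic algorithm such as UCB supplies no randomization on which to base causal claims.

Liang and Bojinov (2023) propose a simple remedy. Their MAD assigns unit $t$ uniformly at random with probability $\delta_t$ and otherwise follows an algorithm $\mathcal A$ chosen by the manager. They treat the potential outcomes as fixed and possibly non-stationary, and they offer two guarantees. The first is a shrinking asymptotic confidence sequence for the ATE when $\delta_t=\omega(t^{-1/4})$. The second, in their Section 5.2, expresses the MAD's regret at time $t$ as a $\delta_t$-weighted average of the regrets of $\mathcal A$ and of a Bernoulli design. They conclude that the MAD inherits low regret from $\mathcal A$.

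That calculation is correct when $\mathcal A$ is evaluated on the data collected by the MAD. A manager deciding whether to adopt the design needs a different comparison, with what $\mathcal A$ would have earned alone. Each override hides an outcome that $\mathcal A$ would have seen, and every later decision may depend on it. We ask whether any design can control this loss.

### 1.1 Our Contributions

We first show that the MAD does not control it. After a single sign change in binary outcomes, Thompson sampling has regret $o(T)$, while its MAD with polynomially decaying $\delta_t$ has linear regret (Proposition 1).

Our main results show that, for UCB, no other design does either. For two arms and real outcomes, we determine the exact worst-case price of consistent ATE estimation, which is one half per unit (Theorem 1). That proof uses outcomes of unbounded precision. We therefore give a second construction with binary outcomes, in which one missed outcome causes a self-sustaining cascade of further misses. It applies to designs with assignment probabilities at least $T^{-1/2}$, and its exponent tends to one as the number of arms grows (Theorem 2). For two-armed UCB with batch size $B$ and real outcomes, the price has order $T/\sqrt B$ (Theorem 3).

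We then recover the guarantee for Gaussian and Beta-Bernoulli Thompson sampling, for every $\delta_t=t^{-a}$ with $a<1/4$ (Theorem 4). For the class of equally stable algorithms, it cannot be extended to any $a\in(1/4,1)$ (Corollary 1). We do not prove a matching lower bound for Thompson sampling alone.

Section 2 reviews related work and Section 3 fixes the setting. Section 4 defines the design used in the upper bound, and Section 5 states the results. Section 6 discusses the choice of $\delta_t$, and Section 7 concludes. The proofs are in the Supplementary Material.

## 2 Background and Related Work

### 2.1 Inference and Regret in Bandit Experiments

Later work has relaxed the inferential requirements of the MAD. Wang et al. (2025) obtain asymptotic confidence sequences for $\delta_t=t^{-a}$ with $a<1/2$. Li and Zhao (2026) give design-based central limit theorems that allow assignment probabilities of order nearly $T^{-1/2}$. Molitor and Gold (2025) add covariate adjustment and carry over the original regret decomposition.

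Simchi-Levi and Wang (2023) prove that ATE error $\varepsilon$ requires regret of order $\varepsilon^{-2}$, and Wang et al. (2025) give a design-based version. These bounds use the best fixed arm as the benchmark and charge for the exploratory assignments themselves. For consistency alone, they force only a cost that diverges arbitrarily slowly. Our benchmark is the manager's algorithm, and nearly all the loss occurs after the exploratory assignment.

### 2.2 Competing with Adaptive Algorithms

The closest work is Feige, Koren and Tennenholtz (2014), who observed that a learner with bandit feedback loses track of a policy's internal state. For finitely many finite-state policies, they prove a regret bound of $O(T\log\log T/\log^{1/4}T)$. They also prove a lower bound of $\Omega(T/\log^{3/2}T)$ for three purpose-built policies that differ in their initial state. We consider one standard algorithm with a known initial state, so the need for inference is the only reason to lose track of it. UCB has unboundedly many states, and our first lower bound is fully linear.

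Our proofs borrow several ideas. Theorem 1 is related to the impossibility of learning real thresholds with finitely many mistakes (Littlestone 1988). Theorem 2 drives UCB into the least-failures rule of Kelly (1981) and imitates oblivious transfer (Even, Goldreich and Lempel 1985). Hiding a small gap within each batch is standard (Besbes, Gur and Zeevi 2014). The upper bound uses fixed-share exponential weights and their usual analysis (Herbster and Warmuth 1998; Auer et al. 2002b; Cesa-Bianchi et al. 2012). Our addition there is to treat Thompson sampling as a slowly moving benchmark.

## 3 Problem Setting

An *array* $Y$ consists of fixed potential outcomes $Y_t(w)\in[0,1]$, for units $t\ge1$ and arms $w\in\{0,\dots,K-1\}$. Row $t$ holds the $K$ outcomes of unit $t$. A *design* $\pi$ draws the assignment $W_t$ from probabilities determined by the history $H_{t-1}=(W_i,Y_i(W_i))_{i<t}$. Any internal randomness can be absorbed into these probabilities. Bandit algorithms are themselves designs. The ATE is
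$$\bar\tau_t=\frac1t\sum_{i\le t}\big(Y_i(1)-Y_i(0)\big).$$

As in Liang and Bojinov (2023), regret is measured against the best arm for each unit:
$$R_T(\pi;Y)=\sum_{t\le T}\Big(\max_wY_t(w)-\mathbb E_\pi Y_t(W_t)\Big).$$

**Definition 1 (Excess Regret).** The excess regret of $\pi$ over $\mathcal A$ is
$$\mathcal E_T(\pi,\mathcal A)=\sup_Y\big\{R_T(\pi;Y)-R_T(\mathcal A;Y)\big\},$$
where each design is run alone on $Y$.

The maxima cancel, so this is the worst-case loss of expected reward. The guarantee in question is $\mathcal E_T\le\sum_{t\le T}\delta_t$.

**Definition 2 (Informative Design).** A design is informative if there are estimators $\hat\theta_t(H_t)$ with $\hat\theta_t-\bar\tau_t\to0$ in probability on every array.

This requirement is weak. If both arms have probability at least $\delta_t/2$, the inverse propensity weighted (IPW) estimator is unbiased with variance at most $4t^{-2}\sum_{i\le t}\delta_i^{-1}$. Thus $\delta_t=t^{-a}$ suffices for every $a<1$.

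### 3.1 The Bandit Algorithms

Suppose that after $t$ units, arm $w$ has $n_w$ pulls with total outcome $S_w$. UCB (Auer et al. 2002a) next chooses the arm with the largest index
$$I_w(t)=S_w/n_w+\sqrt{2\log t/n_w}.$$
Unplayed arms have infinite index, and ties go to the lowest label. The batched version $\mathrm{UCB}_B$ gives the chosen arm to the next $B$ units before updating.

Thompson sampling (TS) draws independently from each arm's posterior and chooses the largest draw. The Gaussian version uses $\mathcal N(S_w/(n_w+1),1/(n_w+1))$. The Beta-Bernoulli version uses $\mathrm{Beta}(S_w+1,n_w-S_w+1)$, and all statements about it concern binary arrays.

## 4 The Tracking Design

Our upper bound keeps the mixture form of the MAD but replaces the algorithm inside it.

**Definition 3 (Tracking Design).** Fix $\delta_t\in(0,1]$ and a nonincreasing sequence $\eta_t>0$. Let $q_1$ be uniform. Assign unit $t$ with probabilities
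$$p_t(w)=\delta_t/K+(1-\delta_t)q_t(w),$$
and form
$$\hat\ell_t(w)=(1-\delta_t)\frac{(1-Y_t(w))\mathbf 1\{W_t=w\}}{p_t(w)}.$$
Let $v_{t+1}$ be the probability vector proportional to $q_t(w)e^{-\eta_t\hat\ell_t(w)}$. Set $q_{t+1}=(1-\beta_t)v_{t+1}+\beta_t/K$, where $\beta_t=(t+1)^{-2}$.

This is a MAD, so the inferential results for that design apply under their usual assumptions. Its regret depends on how quickly the benchmark moves.

**Definition 4 (Path Length).** Let $u_t$ be the marginal distribution of the assignment of unit $t$ when $\mathcal A$ is run alone on $Y$. The path length is
$$P_T(\mathcal A;Y)=\sum_{t<T}\mathrm{TV}(u_t,u_{t+1}),$$
where TV is total variation distance.

## 5 Theoretical Limits and Guarantees

### 5.1 The MAD under a Sign Change

**Proposition 1.** *Let $T=2n$. Let $(Y_t(0),Y_t(1))$ equal $(0,1)$ for $t\le n$ and $(1,0)$ afterward. Beta-Bernoulli TS has regret $o(T)$ on this array. Its MAD with $\delta_t=t^{-a}$, for any fixed $a\in(0,1)$, has regret at least $(1/4-o(1))T$.*

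The proof is in Appendix A. TS alone barely samples the control in the first half, so its posterior stays diffuse and it adapts quickly. The MAD collects much evidence against the control and must then outweigh that evidence.

### 5.2 Lower Bounds for UCB

One might try withholding the exploratory data from the algorithm, or imputing the outcomes it missed. The next theorem rules out every such repair for UCB.

**Theorem 1.** *Let $K=2$ and let $\pi$ be any informative design. Then*
$$\liminf_{T\to\infty}\frac{\mathcal E_T(\pi,\mathrm{UCB})}{T}\ge\frac12 .$$
*Moreover, for every $\varepsilon>0$ there is one array on which UCB has zero regret at all horizons and $\limsup_T R_T(\pi;Y)/T\ge1/2-\varepsilon$.*

The proof is in Appendix B. The constant is sharp, because the Bernoulli design is informative and has regret at most $T/2$. The construction keeps the two indices nearly tied, so that each decision depends on finer digits of all earlier outcomes. After missing one outcome, a design can predict UCB essentially no better than by guessing.

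#### 5.2.1 Binary Outcomes

Fine digits are not the only obstacle.

**Theorem 2.** *Fix $K\ge53$. For all sufficiently large $T$, the following holds for every design $\pi$ whose assignment probabilities are all at least $T^{-1/2}$ through time $T$. There is an array with entries in $\{0,1\}$ such that*
$$R_T(\pi;Y)-R_T(\mathrm{UCB};Y)\ge T^{1-26/K}.$$

The proof is in Appendix C, and we have not optimized the constants. The condition covers every MAD with $\delta_t=\omega(t^{-1/2})$. Here UCB's pull counts store the information. A design that misses one binary outcome is unsure which arm UCB will later sample. It then misses more outcomes, and this uncertainty regenerates faster than the design can remove it.

#### 5.2.2 Batched Assignment

**Theorem 3.** *Let $K=2$. There is an absolute constant $c>0$ such that the following holds for $2\le B\le cT$. Suppose that $\pi$ admits an estimator with*
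$$\sup_Y\mathbb P\big(|\hat\theta_t-\bar\tau_t|\ge1/8\big)\le1/16\quad\text{at }t=\lfloor T/2\rfloor.\tag{1}$$
*Then $\mathcal E_T(\pi,\mathrm{UCB}_B)\ge cT/\sqrt B$. Conversely, some design satisfies (1) and has $\mathcal E_T(\pi,\mathrm{UCB}_B)\le10\,T/\sqrt B$.*

The proof is in Appendix B. The matching design simply relearns the better arm in each batch. Knowing UCB's rule therefore improves the worst case by at most a constant factor.

### 5.3 Regret Guarantees

**Theorem 4.** *For every algorithm $\mathcal A$, array $Y$ and horizon $T$, the tracking design $\pi$ satisfies*
$$R_T(\pi;Y)-R_T(\mathcal A;Y)\le\sum_{t\le T}\delta_t+\frac{(1+P_T(\mathcal A;Y))\log(KT^2)+2}{\eta_T}+\frac K2\sum_{t\le T}\eta_t.$$
*Both versions of TS have $P_T\le\sqrt{2KT}$. Hence, with $\eta_t=(Kt)^{-1/4}\sqrt{2+\log(Kt)}$,*
$$\mathcal E_T(\pi,\mathrm{TS})\le\sum_{t\le T}\delta_t+O\big((KT)^{3/4}\sqrt{\log(KT)}\big).$$

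The proof is in Appendix D. Theorems 2 and 4 separate the two algorithms even on binary outcomes. For fixed $K\ge105$, adding a probability floor of $T^{-1/2}$ costs polynomially more for UCB than for TS.

## 6 Recommendations for Setting $\delta_t$

Lowering $\delta_t$ reduces the direct cost of exploration, but it cannot remove the cost of losing track of the algorithm. Call a two-armed algorithm *stable at horizon $T$* if its path length is always at most $2\sqrt T$. Both versions of TS are stable, as is $\mathrm{UCB}_B$ with $B=\lceil\sqrt T\rceil$.

**Corollary 1.** *Let $K=2$ and $\delta_t=t^{-a}$.*

1. *If $0\le a<1/4$, one tracking design has excess regret at most $(1+o(1))\sum_{t\le T}\delta_t$ over every stable algorithm.*
2. *If $1/4<a<1$, every design with assignment probabilities at least $\delta_t/2$ has excess regret $\Omega(T^{3/4})$ over $\mathrm{UCB}_{\lceil\sqrt T\rceil}$. This is of larger order than $\sum_{t\le T}\delta_t$.*

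The exponent $1/4$ entered the original analysis as a sufficient condition for inference, and it has since been relaxed for that purpose. For stable algorithms, it is the critical exponent of the regret guarantee. A manager who needs a guarantee on every outcome sequence can use the tracking design with $a$ just below $1/4$ in place of TS. No choice of $\delta_t$ that keeps the design informative gives a sublinear guarantee relative to unbatched UCB.

## 7 Conclusion

In design-based experiments, the cost of inference depends on the algorithm to which it is added. With two arms and real outcomes, the worst-case cost is one half per unit for UCB and of order $B^{-1/2}$ per unit for batched UCB. For TS it is at most about $T^{-1/4}$ per unit.

The lower bounds use adversarial arrays. With i.i.d. outcomes, withholding the exploratory units from the algorithm already makes their cost additive. The exact price remains open for TS, and for UCB with two arms and binary outcomes.

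---

# SUPPLEMENTARY MATERIAL

## A Proof of Proposition 1

In the first half, suppose arm 1 has $s$ successes and arm 0 has $f$ failures, and put $t=s+f$. The two posterior draws are distributed as the maximum of $s+1$ uniforms and the minimum of $f+1$ others. So TS chooses arm 0 with probability $\binom{t+2}{s+1}^{-1}$. This is always at most $1/(t+2)$, and it is at most $\binom{t+2}{2}^{-1}$ when $s,f\ge1$.

*TS alone.* In expectation, the first half contains at most one pull of arm 0 while $s=0$, at most one while $f=0$, and less than one otherwise. Its regret is therefore at most 3. By Markov's inequality, it suffices to show that the second half has regret $o(n)$ conditional on each fixed value of $f$.

Fix $\varepsilon\in(0,1)$. Once arm 1 has $\varepsilon n$ failures, its posterior has mean at most $1-\varepsilon/2$ and variance $O(1/n)$. Its draw is then below $1-\varepsilon/4$ with probability $1-o(1)$. After $k$ successes, the draw of arm 0 exceeds $1-\varepsilon/4$ with a probability $r_k>0$ that does not depend on $n$ and increases to 1.

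Thus arm 0 reaches $r_k\ge1-\varepsilon$ in bounded expected additional time. Afterward arm 1 has probability at most $\varepsilon+o(1)$. The conditional regret is at most $2\varepsilon n+o(n)$, and $\varepsilon$ is arbitrary.

*The MAD.* Let $N=\sum_{t\le n}\delta_t/2\asymp n^{1-a}$. With probability $1-o(1)$:

- arm 0 has at least $0.9N$ failures at time $n$;
- arm 1 has at least $0.9n$ successes at time $n$;
- the Bernoulli component assigns at most $0.55N$ of the next $\lfloor n/2\rfloor$ units to arm 0.

During these units, until the TS component first chooses arm 0, the success fractions are at most $0.38$ for arm 0 and at least $0.64$ for arm 1. A Beta draw with integer parameters is a uniform order statistic. Hoeffding's inequality therefore bounds the probability that either draw crosses $1/2$ by $e^{-\Omega(N)}$. By a union bound, with probability $1-o(1)$ the TS component never chooses arm 0 in this period. The regret is at least $n/2-o(n)$. ∎

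## B Proofs of Theorems 1 and 3

Here and in Appendix C we draw an array at random, independently of the design's randomization. A lower bound on the average loss then holds for some fixed array. Write $A_t$ for the arm that UCB, or $\mathrm{UCB}_B$, gives unit $t$ when run alone.

**Lemma B.1.** *Let $K=2$. Fix an array and a set $O$ of units with $|O\cap[1,t]|\ge t/4$. Let $\rho$ be the first $s\in O$ with $W_s\ne A_s$. There are arrays $Y^+$ and $Y^-$, not depending on $t$, such that every estimator satisfies*
$$\mathbb P(\rho>t)\le\sum_\pm\mathbb P_{Y^\pm}\big(|\hat\theta_t-\bar\tau_t(Y^\pm)|\ge1/8\big).$$

*Proof.* For $s\in O$, replace $Y_s(1-A_s)$ by $1-A_s$ to form $Y^+$, and by $A_s$ to form $Y^-$. The two ATEs at time $t$ differ by at least $1/4$. Run the design on all three arrays with the same random numbers. On $\{\rho>t\}$ the histories agree, so the common estimate misses one of the two ATEs by at least $1/8$. ∎

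**Lemma B.2.** *Let $\gamma=1/(4\sqrt h)$ for an integer $h\ge1$. One of two given arms is favored and yields independent $\mathrm{Bernoulli}(1/2+\gamma)$ outcomes. The other yields $\mathrm{Bernoulli}(1/2)$ outcomes, and any further arms yield zero. If the prior probabilities are $q$ and $1-q$, each of the first $h$ assignments misses the favored arm with probability at least $\min(q,1-q)/2$.*

*Proof.* By the chain rule, the Kullback–Leibler divergence between the two laws of the history is at most $h\gamma^2/(1/4-\gamma^2)\le1/3$. By Pinsker's inequality, their total variation distance is below $1/2$. So the two conditional error probabilities sum to at least $1/2$. ∎

### B.1 The Random Array

If $B=1$, take any $\kappa\in(0,1/8]$ and let $\mu=1-\kappa$. If $B\ge2$, take $\kappa=1/8$ and $\mu=1/2$. Put $t_j=jB$, and let $j_0$ be a large even integer depending only on $\kappa$.

All entries in the first $j_0$ batches equal $\mu$. The algorithm alternates, so its indices are tied at $t_{j_0}$. Put $D_{j_0}=0$. For $j>j_0$, draw independent variables
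$$D_j\sim\mathrm{Uniform}[-\epsilon_j,\epsilon_j],\qquad\epsilon_j=B^{-2}2^{-j^2}.$$

Batch $j>j_0$ is *live* if both arms had at least $t_i/4$ pulls at $t_i$ for every $j_0\le i<j$. Batches that are not live contain only zeros. A live batch is filled so that
$$I_1(t_j)-I_0(t_j)=D_j,\tag{2}$$
as follows.

- If $B=1$, solve (2) for the entry of UCB's arm and set the other entry to zero.
- If $B\ge2$, let $h=\lfloor B/2\rfloor$ and $\gamma=1/(4\sqrt h)$. In the first $h$ rows, each entry is an independent copy of $(1+\zeta+U)/4$. Here $U$ is uniform on $[0,1]$, and $\zeta$ is Bernoulli with mean $1/2+\gamma$ on UCB's arm and $1/2$ on the other. All remaining entries of the batch, on both arms, take the common value that solves (2).

Let $O$ consist of the first $h$ units of each batch after $j_0$, with $h=1$ when $B=1$. Then $|O\cap[1,t]|\ge t/4$ for $t\ge4j_0B$.

While batches are live, UCB's choices after batch $j_0+1$ are independent fair coins. By Hoeffding's inequality and a union bound, all batches are live with probability at least $1-\kappa$ when $j_0$ is large.

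We check that the entries lie in $[0,1]$, with constants that do not depend on $B$. In live batch $j$, the index of the unplayed arm rises by $O(j^{-3/2})$. By (2), the other index changes by the same amount, up to $|D_j|+|D_{j-1}|$. Both indices therefore stay within $O(\sqrt{\log j_0/j_0})$ of $\mu$.

If the played arm $w$ had $n$ earlier pulls, its mean outcome in the batch is
$$I_w(t_j)+\frac nB\big(I_w(t_j)-I_w(t_{j-1})\big)-\frac{\sqrt{2(n+B)\log t_j}-\sqrt{2n\log t_{j-1}}}{B}.$$
Since $t_{j-1}/4\le n\le t_{j-1}$, the last two terms are $O(\sqrt{\log j/j})$. For large $j_0$, the batch mean is thus within $\kappa$ of $\mu$. If $B=1$, the entry lies in $[1-2\kappa,1]$. If $B\ge2$, then $h\le B-h$, so the solved value is within $2\kappa+1/4=1/2$ of $1/2$.

### B.2 One Missed Outcome Hides Later Decisions

Let $\mathcal V_j$ be generated by the design's history through $t_j$ and UCB's arms in the first $j$ batches. Let $L_j\in\mathcal V_j$ be the event that batch $j+1$ is live. Put $q_j=\mathbb P(D_j>0\mid\mathcal V_j)$.

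**Lemma B.3.** *As $j\to\infty$, uniformly in $B$ and in the design,*
$$\mathbb E\big[\mathbf 1_{L_j}\min(q_j,1-q_j)\big]\ge\tfrac12\big(1-\kappa-\mathbb P(\rho>t_j)\big)-o(1).$$

*Proof.* Call a realization *regular* if both of the following hold:

- each $D_i$ with $j_0<i<j$ is more than $2j\epsilon_j$ from $\{0,\pm\epsilon_i\}$;
- when $B\ge2$, each independently drawn entry through $t_j$ is more than $2t_j\epsilon_j$ from $\{1/4,1/2,3/4\}$.

Regularity fails with probability
$$O\Big(j\epsilon_j\sum_{j_0<i<j}\epsilon_i^{-1}+t_j^2\epsilon_j\Big)=o(1).$$

Fix the design's random numbers. Partition $E=L_j\cap\{\rho\le t_j\}$ according to the value $s$ of $\rho$ and UCB's arms in the first $j$ batches. On one part, let $w=A_s$, and let $n_i$ be the count of arm $w$ at $t_i$. Apply the map
$$D_i\mapsto D_i-2D_j\,n_j/n_i\qquad\text{for all }i\le j\text{ with }t_i\ge s.$$
If $B\ge2$, also add $e=-2(2w-1)n_jD_j$ to the independently drawn entry $Y_s(w)$.

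This map is a linear involution, so it preserves Lebesgue measure, and it sends $D_j$ to $-D_j$. At a regular point it preserves the joint density and the signs of all earlier $D_i$, because $n_j/n_i\le j$.

Adding $e$ to the total of arm $w$ changes $I_1(t_i)-I_0(t_i)$ by exactly $-2D_jn_j/n_i$. By induction over batches, the transformed array therefore agrees with the original through $t_j$, except that $Y_s(w)$ increases by $e$. The design did not observe that entry. Its history is unchanged, and the image lies in the same part of $E$.

Let $g$ be any $\mathcal V_j$-measurable guess of the sign of $D_j$. The map sends regular points of $E$ where $g$ is right to points of $E$ where $g$ is wrong, and it preserves their probability. Hence
$$\mathbb P(E,\ g\text{ is wrong})\ge\mathbb P(E)/2-o(1).$$
Take $g$ to be the more probable sign, and use $\mathbb P(L_j)\ge1-\kappa$. ∎

### B.3 Proof of Theorem 1

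Take $B=1$. UCB has zero regret on every realization. For an informative design, Lemma B.1 gives $\mathbb P(\rho>t)\to0$ on each array, and hence on average by bounded convergence.

By Lemma B.3, the probability that unit $j+1$ is live and is assigned differently from UCB is at least $(1-\kappa)/2-o(1)$. Each such assignment loses at least $1-2\kappa$. Therefore
$$\liminf_T\ \mathbb E_YR_T(\pi;Y)/T\ge(1-\kappa)(1-2\kappa)/2.$$
Letting $\kappa\to0$ proves the first claim. The distribution of $Y$ does not depend on $T$, and $R_T/T\le1$. The reverse Fatou lemma then gives the second claim. ∎

### B.4 Proof of Theorem 3

For small $c$, the ratio $T/B$ is as large as we need. Condition (1) and Lemma B.1 give $\mathbb P(\rho>T/2)\le1/8$. For $t_j\ge T/2$, the expectation in Lemma B.3 is then at least $1/4$.

Apply Lemma B.2 to batch $j+1$, conditionally on $\mathcal V_j$. The uniform parts of the entries carry no information about UCB's arm. So for each of the first $h$ units, the probability that the batch is live and the design misses UCB's arm is at least $1/8$.

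Each miss costs $\gamma/4$ in expectation, so the batch costs at least $\sqrt h/128$. No unit has negative expected cost. There are $\Omega(T/B)$ such batches before time $T$, and $h\ge B/3$. This proves the lower bound.

For the upper bound, assign unit $t$ by a fair coin with probability $t^{-1/2}$. Give the other units to a copy of EXP3 that is restarted in each batch and sees only its own units. On any fixed sequence of at most $B$ units with two arms, EXP3 can be tuned to have expected regret at most $2.63\sqrt{2B\log2}\le4\sqrt B$ against either arm (Auer et al. 2002b, Corollary 3.2).

Condition on which units go to EXP3. Since $\mathrm{UCB}_B$ uses one arm per batch, the excess regret is at most
$$2\sqrt T+4\sqrt B\,\lceil T/B\rceil\le10\,T/\sqrt B.$$
The IPW estimator satisfies (1) by Chebyshev's inequality, since $T\ge2/c$ is large. ∎

## C Proof of Theorem 2

Let $d=\lfloor(K-1)/4\rfloor\ge13$, so that $6/d\le26/K$. Set
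$$b=\lceil4d^{-1}\log_2T\rceil,\qquad m=db,\qquad h=10^4m^4,\qquad Q=\lfloor T^{1-6/d}\rfloor,$$
$$N=\lfloor T/(4K)\rfloor,\qquad F=\lfloor T^{1-5/d}\rfloor,\qquad\lambda=F/N,\qquad G=\lceil(h+1/2)/\lambda\rceil.$$
The notation $\tilde O$ hides powers of $\log T$ and constants depending on $K$. Thus $2^b=O(T^{4/d})$ and $G=\tilde O(T^{5/d})$. A row is *constant* if all its entries agree. Constant rows contribute nothing to the difference in regret.

The array starts with $KN$ rows of ones and then $KF$ rows of zeros. UCB cycles through the arms, leaving each with $N$ successes and $F$ failures. Next come $Q$ *stages*, and then rows of zeros until time $T$.

### C.1 The Behavior of UCB

Each stage consists of $\tilde O(1)$ *short rounds* and one *long round*. The construction maintains three properties by induction:

- at the start of a round, all arms have equally many failures, and their pull counts differ by $\tilde O(T^{4/d})$;
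- a short round gives each arm one failure and $\tilde O(T^{4/d})$ pulls;
- a long round gives each arm $h+1$ failures and $G$ pulls.

The stages therefore use $\tilde O(T^{1-1/d})$ rows and fit within the horizon. At the start of a round, the least count $n$ and the common failure count $f$ satisfy $n\sim N$ and $f/n=\lambda(1+\tilde O(T^{-1/d}))$.

An arm with $n+x$ pulls and $f+y$ failures has index
$$I=1-\frac{f+y}{n+x}+\sqrt{\frac{2\log t}{n+x}}.$$
For $x=O(G)$ and $y=\tilde O(1)$, this is strictly increasing in $x$, because $f\gg\sqrt{T\log T}$. Expanding in $x$ and $y$ gives
$$nI=c_t+\lambda x-y+o(1),\tag{3}$$
where $c_t$ is the same for all arms. Indeed, the error is
$$O\big(xy/n+x^2/n+x\sqrt{\log T/n}+x\,|f/n-\lambda|\big),$$
which tends to zero because $5/d<1/2$ and $\lambda G=\tilde O(1)$.

*Rank* the arms at the start of a round by decreasing count, breaking ties by lowest label. In a short round $\lambda x=o(1)$, so an arm with fewer failures always has a larger index. Hence **UCB visits the arms in rank order and stays on each until its first failure.** Within a pair of arms, the *leader* is the one ranked first.

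### C.2 Three Kinds of Round

**Plain round.** Use constant rows: $v_1$ ones, a zero, $v_2$ ones, a zero, and so on. This short round gives $v_i$ successes to the arm of rank $i$, whichever arm that is.

**Transfer of size $v$.** In this short round, a *source pair* holds ranks 1 and 2, a *target arm* holds rank 3, and a *spare arm* holds rank 4. Number the rows $0,\dots,v+K+1$. All entries are zero except the following:

- the source arms have independent fair bits in row 0, and ones in row 2;
- the target has ones in rows $4,\dots,v+3$;
- the spare arm has ones in rows $3,\dots,v+4$.

The *transfer bit* is the leader's entry in row 0. Tracing UCB gives:

| Transfer bit | Rows in which ranks 1–4 fail | Successes of ranks 1–4 |
|---|---|---|
| 0 | $0,\ 1,\ 2,\ v+5$ | $0,\ 0,\ 0,\ v+2$ |
| 1 | $1,\ 3,\ v+4,\ v+5$ | $1,\ 1,\ v,\ 0$ |

The remaining arms then fail in turn. The round ends at the same time in both cases and preserves the count difference within the source pair. Its rows can be written without knowing the leader.

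UCB earns $v+2$, and at most $v+4$ rows contain a one. So any design gains at most 2 on UCB. The design *misses* the transfer if it does not choose the leader in row 0.

**Long round.** A pair holds ranks 1 and 2. Each arm in turn receives $G-2h-1$ successes, then $2h$ outcomes containing exactly $h$ failures, and then one more failure.

All rows are constant except the first $h$ of the $2h$ middle rows in the first visit, which we call the *noisy rows*. They follow Lemma B.2, with the leader of the pair favored. The next $h$ constant rows are the complements of the leader's noisy entries. Later visits use any fixed pattern.

UCB follows this schedule. During its opening successes, the current arm stays ahead of the unvisited arms by monotonicity in $x$. The score $\lambda x-y$ in (3) is:

- $o(1)$ for an unvisited arm;
- at least $1/2-o(1)$ from the end of an arm's opening successes until its final failure;
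- $-1/2+o(1)$ after that failure.

The round preserves all count differences.

### C.3 A Stage

Divide $4d$ arms into two *banks* of $d$ pairs, and reserve one further arm as the spare. In each pair, call the lower-labeled arm the *data arm*. Each stage reads one bank and writes the other, and the roles alternate. A *position* is a pair $(i,k)$ with $1\le i\le d$ and $0\le k<b$. There are $m$ positions.

In stage $r$, let $X_i$ be the number of successes that the data arm of read pair $i$ received as a target in stage $r-1$. In the first stage, $X_i=0$. The steps below give $X_i\le m(2^b-1)<2^s$, where $s=\lceil\log_2(m2^b)\rceil$. Let $z_i$ be the count of this data arm minus the count of its partner.

1. Use a plain round to set $z_i=X_i-2^{s-1}$ for every $i$.
2. For $i=1,\dots,d$, and for each $i$ for $k=s-1,\dots,0$, do the following.
   - If $k<b$, run one transfer for each position $(i',k')$. Its source is read pair $i$, its target is the data arm of written pair $i'$, and its size is $2^{k'}$.
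   - If $k\ge1$, run a *fold*. This is a plain round giving $2^{k-1}$ successes to the trailing arm of read pair $i$ and none to the other arms.
3. Run a long round with read pair $d$ on top.

Before each round in steps 2 and 3, insert a plain round that puts the arms in the required ranks.

On reaching $(i,k)$ in step 2, we have
$$z_i=(X_i\bmod2^{k+1})-2^k.$$
Step 1 gives this for $k=s-1$. Transfers preserve $z_i$. A fold subtracts $2^{k-1}$ when $z_i\ge0$ and adds $2^{k-1}$ otherwise, which gives the formula for $k-1$. Thus **the data arm leads exactly when binary digit $k$ of $X_i$ is 1.** In step 3, the leader is determined by digit 0 of $X_d$.

**Lemma C.1.** *The plain rounds of stage $r$ can be chosen as functions of the transfer bits from stages up to $r-2$. All count differences at the start of a round are $\tilde O(T^{4/d})$.*

*Proof.* Call a quantity *known* if it is a function of those bits. Write each count as $\ell_w+e_w$. Here $e_w$ counts the successes from transfers in stages $r-1$ and $r$, and from folds in stage $r$. Then $0\le e_w\le M:=8m^22^b$. The folds of stage $r-1$ depend only on the transfer bits of stage $r-2$, so by induction $\ell_w$ is known.

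Treat each read pair as one block and every other arm as its own block. Give the blocks known base levels spaced $3M$ apart. Maintain $\ell_w$ at its block's base level, plus $2^{s-1}$ if $w$ is the partner in a read pair. Every count is then between its base level and $2M$ above it, so the ranks held by each block are known.

A plain round can put the blocks in any order by raising their base levels by $O(KM)$. It adds the same amount to both arms of a read pair, so their internal order is not needed.

At the start of stage $r$, all individual ranks are known. The blocks of stage $r-1$ are separated, and the order within each of its read pairs is determined by bits from stage $r-2$. In stage 1, the ranks follow the labels. One plain round can therefore set up the new blocks. In each new read pair, the values of $e_w$ are $X_i$ and 0, so this round achieves step 1. ∎

### C.4 The Cascade

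Let $\mathcal M_r$ be the set of target positions for which the design misses at least one transfer in stage $r$. For each such position, call the bit of the first missed transfer *hidden*. Let $\mathcal G_r$ be generated by the design's history through stage $r$, the locations of that stage's hidden bits, and all other entries through stage $r$. These $\sigma$-fields increase with $r$.

**Lemma C.2.** *Given $\mathcal G_r$, the digits read in stage $r+1$ at the positions in $\mathcal M_r$ are independent fair bits. They are also independent of the design's history up to the noisy rows of that stage.*

*Proof.* Flip a hidden bit. The leaders in the transfers and the long round of stage $r$ depend only on stage $r-1$, so they do not change. By Lemma C.1, no other entry changes before the noisy rows of stage $r+1$. The design did not observe the flipped entry, so with its random numbers fixed, its history until then is unchanged. So are the locations of the hidden bits. The flip preserves probability. Hence the hidden bits are uniform given $\mathcal G_r$ and that history.

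Given $\mathcal G_r$, the number read from pair $i$ is
$$X_i=c_i+\sum_{k:(i,k)\in\mathcal M_r}2^k\xi_{ik},$$
where $c_i$ is fixed and the $\xi_{ik}$ are the hidden bits. For $(i,k)\in\mathcal M_r$, digit $k$ of $X_i$ equals $\xi_{ik}$ plus a function of the lower hidden bits, modulo 2. The map from hidden bits to these digits is therefore a bijection. ∎

Conditionally on $\mathcal G_r$, we obtain three facts.

1. With probability at least $T^{-1/2}$, the set $\mathcal M_{r+1}$ is nonempty. Indeed, the design chooses the spare arm in row 0 of the first transfer with at least this probability.
2. If $\mathcal M_r$ is nonempty, then $|\mathcal M_{r+1}|\ge m/2$ with probability at least $1/2$. One fair digit determines the leader in $m$ transfers, one for each target position. The design's choices are independent of that digit. For at least one of its two values, at least half of those choices miss.
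3. If $|\mathcal M_r|\ge m/2$, then $|\mathcal M_{r+1}|=m$ except with probability at most $m2^{-m/2}\le m/T^2$. To miss no transfer into a given position, the design must guess at least $m/2$ independent fair digits.

Since $d\ge13$, we have $Q/\sqrt T\to\infty$. Apply the first two facts to successive pairs of stages. With probability $1-o(1)$, some $r\le Q/4$ has $|\mathcal M_r|\ge m/2$. By the third fact and a union bound, with probability $1-o(1)$ we then have $|\mathcal M_r|=m$ for all $Q/3\le r\le Q$.

Whenever $|\mathcal M_r|=m$, Lemma C.2 shows that the leader in the next long round is a fair coin, independent of the design's history before the noisy rows. By Lemma B.2, those rows cost the design at least $h\gamma/4=\sqrt h/16$ in expectation. In every other stage, the noisy rows have nonnegative expected cost.

Each stage contains $m^2$ transfers, in which the design gains at most $2m^2$ in total. All other rows are constant. Therefore
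$$\mathbb E_Y\big[R_T(\pi;Y)-R_T(\mathrm{UCB};Y)\big]\ge(1-o(1))\frac Q2\cdot\frac{100m^2}{16}-2m^2Q\ge T^{1-6/d}$$
for large $T$, uniformly over the designs considered. ∎

## D Proofs of Theorem 4 and Corollary 1

*Tracking bound.* Let $\ell_t=1-Y_t$ and $a_t=-\log q_t$, coordinatewise. For $t\le T$, the coordinates of $a_t$ lie in $[0,\log(KT^2)]$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$\langle q_t-u_t,\hat\ell_t\rangle\le\frac{\langle u_t,\log v_{t+1}-\log q_t\rangle}{\eta_t}+\frac{\eta_t}2\langle q_t,\hat\ell_t^2\rangle.\tag{4}$$
Also $\log v_{t+1}\le\log q_{t+1}+2\beta_t$, and $\sum_t2\beta_t/\eta_t\le2/\eta_T$.

Summation by parts, with $a_{T+1}\ge0$, gives
$$\sum_{t\le T}\frac{\langle u_t,a_t-a_{t+1}\rangle}{\eta_t}\le\frac{\langle u_1,a_1\rangle}{\eta_1}+\sum_{t=2}^T\Big\langle\frac{u_t}{\eta_t}-\frac{u_{t-1}}{\eta_{t-1}},a_t\Big\rangle\le\frac{(1+P_T)\log(KT^2)}{\eta_T}.$$
For the last step, the positive coordinates of $u_t/\eta_t-u_{t-1}/\eta_{t-1}$ sum to at most $\mathrm{TV}(u_{t-1},u_t)/\eta_T+\eta_t^{-1}-\eta_{t-1}^{-1}$.

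Given the past, $\hat\ell_t$ has mean $(1-\delta_t)\ell_t$. Since $p_t\ge(1-\delta_t)q_t$, the term $\langle q_t,\hat\ell_t^2\rangle$ has conditional mean at most $K$. The vectors $u_t$ are deterministic, so the difference in regret at unit $t$ is
$$\mathbb E\langle p_t-u_t,\ell_t\rangle\le\delta_t+\mathbb E\langle q_t-u_t,\hat\ell_t\rangle.$$
Summing and applying (4) proves the first claim.

*Path length of TS.* An observation changes only the posterior of the sampled arm. By convexity and data processing, $\mathrm{TV}(u_t,u_{t+1})$ is at most the expected total variation change in that posterior.

In the Gaussian version, an observation on an arm with $n$ pulls moves its posterior mean by at most $1/(n+2)$. The divergence of the new posterior from the old is at most
$$\frac12\Big(\frac1{(n+1)(n+2)}+\frac1{n+2}\Big)=\frac1{2(n+1)}.$$
By Pinsker's inequality, the change is at most $1/(2\sqrt{n+1})$. These changes sum to at most $\sum_w\sqrt{n_w}\le\sqrt{KT}$.

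In the Beta-Bernoulli version, a success multiplies the density of $\theta\sim\mathrm{Beta}(i,j)$ by $\theta/\mathbb E\theta$. The change is at most
$$\frac{\sqrt{\operatorname{Var}\theta}}{2\,\mathbb E\theta}\le\frac1{2\sqrt i}.$$
Similarly, a failure causes a change of at most $1/(2\sqrt j)$. The total is at most $\sum_w(\sqrt{S_w}+\sqrt{n_w-S_w})\le\sqrt{2KT}$. The stated $\eta_t$ is nonincreasing, and substituting it completes the proof of Theorem 4. ∎

*Corollary 1.* We have $\sum_{t\le T}\delta_t\asymp T^{1-a}$. For $a<1/4$, this dominates the $O(T^{3/4}\sqrt{\log T})$ term that Theorem 4 gives when $P_T\le2\sqrt T$. For $1/4<a<1$, the IPW estimator satisfies (1) for large $T$. Theorem 3 with $B=\lceil\sqrt T\rceil$ then gives the lower bound $\Omega(T^{3/4})$. ∎
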